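\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist{nosep,leftmargin=*}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\KL}{\operatorname{D}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\mix}{\mathrm{mix}}

\title{One Scheduling Bit Against $d/\sqrt{\log d}$ Adaptive Rounds,\\ and the Optimal Gap at Fixed Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A parallel sampler fills in a vector batch by batch, drawing the coordinates of a batch independently. Li, Jin and Wei gave a target on $d$ bits for which a random choice among four three-round schedules has exponentially small forward Kullback--Leibler divergence, while deterministic adaptive three-round samplers incur about $0.0107d$. We strengthen this in two directions. Our targets are binary and have full support, and our randomized samplers reach exponentially small divergence in two rounds with exact marginals. First, one fair bit suffices against far deeper samplers. For every large even $d$ there is a target on which each deterministic adaptive sampler with $T\le d/\log d$ rounds has divergence $\Omega(d/T)$, the largest possible order. For every fixed tolerance there is another on which such samplers need $\Omega(d/\sqrt{\log d})$ rounds. Second, allowing any constant number of schedules, we determine the supremum of the asymptotic gap per coordinate against each fixed depth $T\ge2$. Against three rounds it is $(\log2)/(e^2-e)\approx0.1484$. The targets come from the probabilistic method and are not explicit.
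\end{abstract}

\section{Introduction}
A masked diffusion model produces a vector of $d$ symbols by revealing several coordinates at a time. Each coordinate of a batch is drawn from its conditional law given the earlier batches, so any dependence inside the batch is lost \citep{chen,lavenant}. The schedule decides how much is lost. It may react to the generated values, which is \emph{adaptivity}, or it may be drawn at random before generation, which is \emph{randomization}.

\citet[Theorem~3]{ljw} proved that adaptivity cannot replace randomization. On their target, two fair bits and three rounds give exponentially small divergence, and every deterministic adaptive three-round sampler has divergence at least $0.0107d-\log4$. This result and its extension to other fixed depths compare samplers of equal depth. The authors ask how few schedules are enough, and what happens when the depth grows with $d$. We study the following question.
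\begin{center}
\emph{How far ahead of deterministic adaptivity can a two-round randomized sampler be,\\ in the number of rounds and in the error?}
\end{center}

\begin{theorem}[Main result, informal]\label{thm:informal}
In each case below there is a full-support target $p$ on $d$ bits for which a mixture of fixed two-round schedules, using the exact marginals of $p$, has divergence $e^{-\Omega(d)}$. The lower bounds hold for the output law $q$ of every deterministic adaptive sampler with arbitrary product kernels that always finishes within $T$ rounds.
\begin{enumerate}
\item For each fixed $\varepsilon>0$ and all large even $d$, the mixture uses one fair bit, and $\KL(p\|q)\le\varepsilon$ requires $T=\Omega_\varepsilon(d/\sqrt{\log d})$.
\item For all large even $d$, the mixture uses one fair bit, and $\KL(p\|q)=\Omega(d/T)$ simultaneously for all $T\le d/\log d$.
\item For fixed $T\ge2$ and $\epsilon\in(0,1)$ and infinitely many $d$, the mixture uses $O(1/\epsilon)$ schedules, and $\KL(p\|q)\ge(\gamma_T-\epsilon)d\log2$. Here $\gamma_2=1/e$, $\gamma_3=1/(e^2-e)$ and $\gamma_T\sim1/(2T)$.
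\end{enumerate}
Every target on $d$ bits has a deterministic $T$-round sampler with divergence at most $\gamma_Td\log2$. The order in part~2 and the constant in part~3 are therefore optimal.
\end{theorem}

The formal statements are Theorems~\ref{thm:bit} and~\ref{thm:fixed}. Both kinds of sampler know the target, and computation is not charged.

\paragraph{What the separation shows.}
One round or one schedule gives no advantage, so two rounds and two schedules are the smallest resources that could. Parts~1 and~2 show that these resources already outweigh almost linearly many adaptive rounds, although $d$ rounds always sample exactly. Part~3 shows that a target which is easy for a two-round mixture can be as hard for deterministic samplers as any binary target, up to $\epsilon d$. At three rounds it raises the coefficient $0.0107$ to the supremum $0.1484$. With the same two fair bits as \citet{ljw}, the construction gives $0.0866$.

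\paragraph{The mechanism: a hard law hidden in a uniform half.}
We split the coordinates into two halves. One half, the source, is uniform. The other is a tag that names the cell of a partition containing the source, and a hidden fair bit decides which half plays which role. The randomized sampler picks a source, draws it in one round and writes the tag in the next. A deterministic sampler must read linearly many coordinates of some half before it learns the roles, and with probability about one half it has been reading the tag. It then has to sample the source inside one of a bounded number of cells. We choose the cells to imitate a law in which, along any reveal order, most batches of about $\sqrt{\log d}$ or more coordinates are correlated.

\paragraph{Related work.}
The exact error accounting for deterministic adaptive rules is due to \citet{benhamu} and \citet{wen}. The latter determine the deterministic depth of several families. Their hardest binary family, a codebook mixture, has depth $\Theta(d/\log d)$, and permutations, whose alphabet has size $d$, have linear depth. \citet{chen} and \citet{lavenant} express the average error of a random order through an information curve, which we use for the universal upper bound.

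Several papers compare the two classes of samplers. On the balanced slice, \citet{wu} obtains $\log_2\log d+O(1)$ randomized rounds at fixed tolerance, against $\Theta(\log^2d)$ deterministic adaptive rounds. That paper also records a separation from the first version of \citet{ljw}, between three randomized rounds and $\Omega(d/\log d)$ rounds of \emph{nonadaptive} schedules. \citet{ljww} find constant-factor gains for weakly coupled Ising models. \citet{huang} trades shared randomness against rounds for permutations, in a model where the seed may also control the kernels.

From \citet{ljw} we take the idea of a hidden mixture in which each schedule serves one component and its first batch identifies that component. Codes with unknown parameters appear as hard instances for query complexity in \citet{anari} and \citet{chen}. Section~\ref{sec:fixed} uses a hidden code dimension inside a known target. Our partition relies on the soft-covering argument that goes back to \citet{wyner}. The constant $\gamma_T$ is the value of an inspection game solved by \citet{diamond}.

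\paragraph{Organization.}
Section~\ref{sec:model} fixes the model and two tools for mixtures. Section~\ref{sec:bit} proves the one-bit separation, and Section~\ref{sec:fixed} finds the optimal gap at fixed depth. The appendices prove one concentration estimate and the facts we need about the inspection game.

\section{Sampling model}\label{sec:model}
We use the model of \citet{ljw}. Coordinates take values in $\{\pm1\}$, logarithms are natural, $U$ is the uniform law, and $\KL$ and $\TV$ denote Kullback--Leibler divergence and total variation. For a partial assignment $h$, we write $|h|$ for the number of assigned coordinates and $P(h)$ for the probability of agreeing with $h$.

\paragraph{Deterministic adaptive samplers.}
At a history $h$, a policy selects a nonempty batch $B(h)$ of unrevealed coordinates. Each $j\in B(h)$ is drawn independently from a kernel $K_{j,h}$ and is never changed. The kernels are \emph{exact} if $K_{j,h}=p(X_j\mid h)$. The histories form a tree, and a complete vector passes through a node $h$ exactly when it agrees with $h$. Let $E_\ad(p,T)$ be the infimum of $\KL(p\|q)$ over the output laws $q$ of all such samplers with at most $T$ rounds on every path.

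\paragraph{Randomized fixed samplers.}
These samplers draw an ordered partition of the coordinates from a fixed distribution and run it once with exact kernels. We write $q_\mix$ for the output law.

\paragraph{The reveal-tree identity.}
The total correlation $\TC$ of a law is its divergence from the product of its marginals. For any reference law $P$ and any deterministic sampler \citep[Eq.~(1)]{ljw},
\begin{equation}\label{eq:tree}
\KL(P\|q)=\sum_hP(h)\Bigl\{\TC_P(X_{B(h)}\mid h)+\sum_{j\in B(h)}\KL\bigl(P(X_j\mid h)\|K_{j,h}\bigr)\Bigr\},
\end{equation}
where $h$ ranges over the internal nodes. Exact kernels are thus optimal. With them the error equals $\sum_jH(X_j\mid h^{(j)})-H(X)$, where $h^{(j)}$ is the random node at which $j$ is drawn. Since conditioning lowers entropy, \emph{splitting batches into consecutive smaller batches cannot increase this error}.

\paragraph{Mixture targets.}
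If $p=\sum_{z=1}^k\nu_zP_z$, then $\sum_z\nu_z\KL(P_z\|q)$ exceeds $\KL(p\|q)$ by the mutual information between the label and the sample \citep[Lemma~2]{ljw}. Hence
\begin{equation}\label{eq:latent}
\KL(p\|q)\ge\sum_z\nu_z\KL(P_z\|q)-\log k.
\end{equation}
Both of our randomized upper bounds use the following variant of their Lemma~5. Throughout, $\delta=2^{-d}$.

\begin{lemma}[Two-round mixtures]\label{lem:mix}
Let $\delta\le\zeta\le1/2$. Suppose that laws $P_1,\dots,P_k$ and nonempty proper subsets $A_1,\dots,A_k$ of $[d]$ satisfy the following conditions for every $z$.
\begin{enumerate}[label=(\alph*)]
\item Under $P_z$, the vector $X_{A_z}$ is uniform and determines $X$.
\item For $w\ne z$, the support of $X_{A_z}$ under $P_w$ has uniform measure at most $\zeta$.
\item Under $P_z$, each coordinate takes each value with probability at least $(1-\zeta)/2$.
\end{enumerate}
For positive weights $\nu_z$ with sum one, put $p=(1-\delta)\sum_z\nu_zP_z+\delta U$. Running the schedule $(A_z,[d]\setminus A_z)$ with probability $\nu_z$ gives $\KL(p\|q_\mix)\le6kd^2\zeta$.
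\end{lemma}
\begin{proof}
Let $q_z$ be the output law of schedule $z$. Every atom of $p$ is at least $4^{-d}$, and so is every exact kernel value. The negative logarithms of the kernel values along any path therefore sum to at most $2d^2$. In particular $\KL(U\|q_z)\le2d^2$.

By (a) and (c), the first round contributes at most $-d\log(1-\zeta)\le2d\zeta$ to $\KL(P_z\|q_z)$. Except with $P_z$-probability $(k-1)\zeta$, the first batch lies outside the supports in (b). Component $z$ then has posterior weight at least $(1+2\delta/\nu_z)^{-1}$, and each second-round kernel gives at least this mass to the value prescribed by $P_z$. Thus
\[
\KL(P_z\|q_z)\le2d\zeta+2d\delta/\nu_z+2(k-1)d^2\zeta.
\]
Joint convexity gives $\KL(p\|q_\mix)\le\sum_z\nu_z[\KL(P_z\|q_z)+\delta\KL(U\|q_z)]\le6kd^2\zeta$.
\end{proof}

\section{The one-bit separation}\label{sec:bit}
\paragraph{The construction.}
Let $d=2n$ and $1/\log d\le\eta\le1$. With $\beta_0>0$ a sufficiently small absolute constant, set
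\[
\kappa=10^{-4},\qquad \beta=\beta_0\sqrt\eta,\qquad \theta=\beta/\sqrt n,\qquad
m=\lfloor\kappa n/200\rfloor,\qquad M=\lceil2^me^{4\kappa m}\rceil .
\]
Let $J$ be a symmetric $n\times n$ matrix with zero diagonal, off-diagonal entries $\pm\theta$ and operator norm at most $3\beta$. Draw $Y\sim N(0,\Id+J)$ and then, independently given $Y$, signs with means
\begin{equation}\label{eq:mu}
\E[X_j\mid Y]=\kappa(2+\sin Y_j)\in[\kappa,3\kappa].
\end{equation}
Call the law of these $n$ signs $\mu$.

For each $\omega\in[M]$ choose a \emph{mask} $s_\omega$ and a \emph{tag} $t_\omega$ in $\{\pm1\}^n$, and choose a table $f:\{\pm1\}^n\to[M]$. Let $\mu_\omega$ be the image of $\mu$ under coordinatewise multiplication by $s_\omega$. The table will be chosen so that the cell $f^{-1}(\omega)$ imitates $\mu_\omega$. Let $A_1,A_2$ be the two halves of $[d]$. For uniform $a\in\{\pm1\}^n$, let $P_1$ be the law of $(a,t_{f(a)})$ and $P_2$ the law of $(t_{f(a)},a)$. The target is
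\begin{equation}\label{eq:target}
p=\tfrac12(1-\delta)(P_1+P_2)+\delta U.
\end{equation}
The randomized sampler uses one fair bit to run $(A_1,A_2)$ or $(A_2,A_1)$.

\begin{theorem}[One-bit separation]\label{thm:bit}
There are absolute constants $c,C>0$ with the following property. For every sufficiently large even $d$ and every $1/\log d\le\eta\le1$, the matrix, masks, tags and table can be chosen so that
\begin{align}
\KL(p\|q_\mix)&\le e^{-cd},\label{eq:bit-upper}\\
E_\ad(p,T)&\ge c\,\eta\,\frac dT-C\qquad\text{for all }1\le T\le\frac{d}{\eta\log d}.\label{eq:bit-lower}
\end{align}
\end{theorem}

Taking $\eta=1$ gives part~2 of Theorem~\ref{thm:informal}. For part~1, take $\eta^2=(\varepsilon+C+1)/(c\log d)$. Then the error exceeds $\varepsilon$ for all $T\le d/(\eta\log d)$, and this threshold is $\Theta_\varepsilon(d/\sqrt{\log d})$.

\paragraph{Proof outline.}
We first choose $J$ so that, under any policy, most batches of size $2b$ have total correlation of order $\theta^2b^2$ under $\mu$ (Lemma~\ref{lem:blocks}). We then choose the masks, tags and table (Lemma~\ref{lem:table}), which gives \eqref{eq:bit-upper}. Finally, we show that every deterministic policy narrows $\omega$ down to a bounded list with constant probability, while a quarter of the source is still to be read under a law close to $\mu_\omega$. This gives \eqref{eq:bit-lower}. All asymptotic statements are uniform in $\eta$, $T$ and the policy.

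\subsection{Gaussian couplings make most batches dependent}
Fix a partial assignment $h$ with domain $S\subseteq[n]$. A subscript $h$ denotes conditioning on $X_S=h$ in the joint law \eqref{eq:mu}. For $i\notin S$ put
\[
\Sigma=\Id+J_{SS},\qquad Z=\Sigma^{-1}Y_S,\qquad u_i=(J_{li})_{l\in S},\qquad W_i=\langle u_i,Z\rangle=\E[Y_i\mid Y_S].
\]
The conditional density of $Y_S$ is proportional to $e^{-y^\top\Sigma^{-1}y/2}\prod_{l\in S}(1+h_l\kappa(2+\sin y_l))$, so it depends on $J$ only through $J_{SS}$. The Hessian of its negative logarithm is at least $((1+3\beta)^{-1}-2\kappa)\Id$. The corresponding Hessian for $Z$ is therefore at least $\Id/2$. The variance inequality of \citet{bl} says that such a lower bound implies, for smooth $\varphi$,
\begin{equation}\label{eq:poincare}
\Var_h\varphi(Z)\le2\,\E_h\|\nabla\varphi(Z)\|^2.
\end{equation}

A \emph{block} is an ordered set $B$ of $2b$ coordinates outside $S$. Let $I$ be its first $b$ elements and $I'$ its last $b$. Two coordinates interact directly through $J_{ij}$ and indirectly through $S$. We measure the indirect part by
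\[
N_{ij}=|u_i^\top\Sigma^{-1}u_j|+|\Cov_h(\sin W_i,\sin W_j)|,
\]
and call the block \emph{noisy} at $h$ if $\sum_{i\in I,j\in I'}N_{ij}>\theta b^2/64$.

\begin{lemma}[Noisy blocks are rare]\label{lem:noise}
Fix $h$, $I$, $I'$ and the principal submatrix of $J$ on $S\cup I$, and suppose this submatrix has norm at most $3\beta$. If the vectors $u_j$, $j\in I'$, are independent and uniform in $\{\pm\theta\}^S$, then the block is noisy with probability at most $\exp(-c_0b^2/\beta^2)$, where $c_0=400^{-3}/2$.
\end{lemma}
The proof is in Appendix~\ref{app:noise}. Put $\lambda=\kappa^2/128$. Call a block $B$ \emph{dependent} at $h$ for $\mu$ if every law within total variation $1/n$ of $\mu(X_B\mid h)$ has total correlation at least $\lambda^2\theta^2b^2$.

\begin{lemma}[Most batches are dependent]\label{lem:blocks}
For large $n$, the matrix $J$ can be chosen so that the following holds for every integer $b\ge(\eta\log d)/128$ and every deterministic policy on $[n]$. Under $\mu$, the expected number of batches of size $2b$ that are not dependent at their node is at most $n/(100b)$.
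\end{lemma}
\begin{proof}
\emph{Few blocks are noisy on any path.} Draw the entries of $J$ above the diagonal independently and uniformly from $\{\pm\theta\}$. A symmetric random sign matrix has norm $(2+o(1))\sqrt n$ with probability $1-o(1)$ \citep{fk}, so $\|J\|\le3\beta$ with probability $1-o(1)$.

Fix $b$, an ordering of $[n]$, a vector $x\in\{\pm1\}^n$ and $\lceil n/(200b)\rceil$ disjoint intervals of length $2b$ in the ordering. There are at most $n!\,4^n\le e^{2n\log n}$ choices. Regard each interval as a block, with $h$ the restriction of $x$ to the preceding coordinates. For each interval consider the event that the norm hypothesis of Lemma~\ref{lem:noise} holds and the block is noisy. This event is determined by the submatrix of $J$ on the prefix ending with the interval. Given the submatrix on the prefix before the interval, its probability is at most $\exp(-c_0b^2/\beta^2)$. The probability that all these events hold for some choice is therefore at most
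\[
\exp\Bigl(2n\log n-\frac{c_0nb}{200\beta^2}\Bigr)\le e^{-n\log n},
\]
because $b/\beta^2\ge(\log d)/(128\beta_0^2)$ and $\beta_0$ is small. Sum over $b\le n$ and fix a matrix with $\|J\|\le3\beta$ that avoids all these events. A path of a policy, with each batch listed in increasing order, is one of the orderings above. So every path contains fewer than $n/(200b)$ noisy batches of size $2b$.

\emph{Few blocks have large conditional means.} Call $i$ \emph{centered} at $h$ if $\E_hW_i^2\le1/4$. We have $\E_hW_i=\E_hY_i$, and \eqref{eq:poincare} gives $\Var_hW_i\le2\|u_i\|^2\le2\beta^2$. The node $h^{(i)}$ is a function of the signs other than $X_i$, and these are independent of $Y_i$ given $Y_{-i}$. By Jensen's inequality,
\[
\E\bigl(\E[Y_i\mid h^{(i)}]\bigr)^2\le\E\bigl(\E[Y_i\mid Y_{-i}]\bigr)^2\le\frac{\beta^2}{1-3\beta}\le2\beta^2.
\]
By Markov's inequality, $i$ fails to be centered at $h^{(i)}$ with probability at most $16\beta^2$. The expected number of batches with more than $b/2$ such coordinates is at most $32\beta^2n/b\le n/(200b)$.

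\emph{Every other block is dependent.} Suppose that a block is not noisy and that its sets of centered coordinates, $I_0\subseteq I$ and $I_0'\subseteq I'$, each have size at least $b/2$. Given $Y_S$, the pair $(Y_i,Y_j)$ is Gaussian with means $W_i,W_j$, variances $\sigma_i^2,\sigma_j^2\le1$ and covariance $\rho=J_{ij}-u_i^\top\Sigma^{-1}u_j$. The Gaussian characteristic function gives
\begin{multline*}
\Cov_h(X_i,X_j)=\kappa^2e^{-(\sigma_i^2+\sigma_j^2)/2}\bigl\{\sinh\rho\;\E_h[\cos W_i\cos W_j]\\
+(\cosh\rho-1)\E_h[\sin W_i\sin W_j]+\Cov_h(\sin W_i,\sin W_j)\bigr\}.
\end{multline*}
Here $|\rho|\le\theta+2\beta^2\le1/20$. Replacing $\rho$ by $J_{ij}$ and deleting the last term changes the braces by at most $2N_{ij}$. For centered $i,j$, the inequality $\cos s\cos t\ge1-(s^2+t^2)/2$ gives $\E_h[\cos W_i\cos W_j]\ge3/4$. Since $e^{-1}(3\theta/4-\theta^2)\ge\theta/4$, we obtain $J_{ij}\Cov_h(X_i,X_j)\ge\kappa^2\theta(\theta/4-2N_{ij})$. Summing,
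\[
\sum_{i\in I_0,\,j\in I_0'}J_{ij}\Cov_h(X_i,X_j)\ge\kappa^2\theta^2b^2\bigl(\tfrac1{16}-\tfrac1{32}\bigr)=4\lambda\theta^2b^2.
\]
Let $\nu$ be within total variation $1/n$ of $\mu(X_B\mid h)$. Passing to $\nu$ changes each covariance by at most $6/n=o(\theta)$, so the same sum under $\nu$ is at least $2\lambda\theta^2b^2$.

Let $J_0$ be the $I_0\times I_0'$ submatrix of $J$, and put
\[
\Phi=\lambda\sum_{i\in I_0,\,j\in I_0'}J_{ij}(X_i-\E_\nu X_i)(X_j-\E_\nu X_j).
\]
Under the product $\nu^\otimes$ of the marginals, the centered signs are independent. By Hoeffding's lemma their moment generating functions are at most that of a standard Gaussian. Apply this first on $I_0'$ and then on $I_0$. For independent standard Gaussian vectors $G,G'$, it gives
\[
\E_{\nu^\otimes}e^\Phi\le\E e^{\lambda G^\top J_0G'}=\det(\Id-\lambda^2J_0^\top J_0)^{-1/2}\le e^{\lambda^2\|J_0\|_F^2}\le e^{\lambda^2\theta^2b^2},
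\]
where we used $\lambda^2\|J_0\|^2\le1/2$. The variational formula for divergence now yields $\KL(\nu\|\nu^\otimes)\ge\E_\nu\Phi-\log\E_{\nu^\otimes}e^\Phi\ge\lambda^2\theta^2b^2$.
\end{proof}

\subsection{A random table hides the law inside a uniform half}
We compare two joint laws of $(\omega,X)$. In both, $X_{A_2}=t_\omega$. Under the \emph{actual} law $P$, the half $X_{A_1}$ is uniform and $\omega=f(X_{A_1})$, so that $X\sim P_1$. Under the \emph{ideal} law $P^*$, the index $\omega$ is uniform and $X_{A_1}\sim\mu_\omega$.

For a partial assignment $h$ on $[d]$, let $h_1,h_2$ be its restrictions to the two halves. If $|h_1|\ge n/4$ and $|h_2|\ge m$, define the list
\[
\mathcal L(h)=\bigl\{\omega:\ t_\omega\text{ agrees with }h_2\text{ and }\langle s_\omega,h_1\rangle\ge\kappa|h_1|/2\bigr\},
\]
where the inner product runs over the assigned coordinates. Otherwise let $\mathcal L(h)$ be empty.

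\begin{lemma}[Choice of the table]\label{lem:table}
There is an absolute constant $c_1>0$ such that, for large $n$ and $\zeta=e^{-c_1n}$, the masks, tags and table can be chosen with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $|h_1|,|h_2|\le m$, then $P^*(h)\ge(1-\zeta)U(h)$.
\item Every list has size at most $L_0=300/\kappa^2$.
\item For each $\omega$, let a decision tree read at most $n/2$ coordinates of $X_{A_1}$. The laws under $P$ and $P^*$ of the pair formed by $\omega$ and the leaf reached in its tree are within total variation $\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw all masks and tags independently and uniformly. There are $9^n$ partial assignments.

For (i), the variables $2^{|h_1|}\mu_\omega(h_1)\ind\{t_\omega\text{ agrees with }h_2\}$ are independent. They lie in $[0,e^{3\kappa m}]$ by \eqref{eq:mu} and have mean $2^{-|h_2|}\ge2^{-m}$. Their sum divided by its mean is $P^*(h)/U(h)$. Since $M2^{-m}e^{-3\kappa m}\ge e^{\kappa m}$, Chernoff's bound shows that this ratio is below $1-e^{-\kappa m/3}$ with probability at most $\exp(-e^{\kappa m/3}/2)=o(9^{-n})$.

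For (ii), the indices belong to $\mathcal L(h)$ independently. By Hoeffding's inequality its expected size is at most
\[
M2^{-m}e^{-\kappa^2n/32}\le2e^{\kappa^2n/50-\kappa^2n/32}\le e^{-\kappa^2n/100}.
\]
The probability that it has at least $L_0$ elements is at most the $L_0$th power of this bound, which is $e^{-3n}=o(9^{-n})$.

For (iii), put $\bar\mu=M^{-1}\sum_\omega\mu_\omega$. Each $\mu_\omega(a)$ has mean $2^{-n}$, so independence gives
\[
\E\chi^2(\bar\mu\|U)\le\frac{2^n\sum_a\mu(a)^2}M\le\frac{(1+9\kappa^2)^n}{2^m}=e^{-\Omega(n)}.
\]
The second inequality is convexity over the product laws in \eqref{eq:mu}, and the last step uses $9\kappa<(\log2)/200$. By Markov's inequality we may fix masks and tags that satisfy (i), (ii) and $\TV(\bar\mu,U)=e^{-\Omega(n)}$.

Now draw the values $f(a)$ independently, with $\Pr(f(a)=\omega)=\mu_\omega(a)/(M\bar\mu(a))$. Let $\widetilde P$ be the average of $P$ over the table. The laws $\widetilde P$ and $P^*$ have the same conditional law of $\omega$ given $X_{A_1}$, so $\TV(\widetilde P,P^*)=\TV(U,\bar\mu)$. An assignment $h_1$ with $|h_1|\le n/2$ has at least $2^{n/2}$ extensions. By Hoeffding's inequality, the bound
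\[
|P(\omega,h_1)-\widetilde P(\omega,h_1)|\le2^{-|h_1|}2^{-n/5}
\]
fails with probability at most $2\exp(-2^{1+n/10})$. Fix a table for which it holds for all such $h_1$ and all $\omega$. The numbers $2^{-|h_1|}$ sum to one over the leaves of a tree. The distance in (iii) is therefore at most $M2^{-n/5}+\TV(U,\bar\mu)$, which is $e^{-\Omega(n)}$ because $M\le2^{n/10}$.
\end{proof}

Under $P_1$, the half $X_{A_2}$ takes at most $M\le2^{n/10}$ values. By (i) for a single coordinate and (iii) for trivial trees, each of its coordinates takes each sign with probability at least $(1-3\zeta)/2$. The same holds for $X_{A_1}$ under $P_2$. Lemma~\ref{lem:mix} now proves \eqref{eq:bit-upper}.

\subsection{Every deterministic policy uncovers the hard law}
\begin{proof}[Proof of \eqref{eq:bit-lower}]
By taking $C\ge128c$ we may assume $d/T\ge128$. Put $b=\lfloor n/(32T)\rfloor$, so that
\[
b\ge d/(128T)\ge(\eta\log d)/128.
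\]
Take any $T$-round policy. Split each batch into its parts in $A_1$ and $A_2$, and split each part into blocks of size $2b$ and fewer than $2b$ singletons. By Section~\ref{sec:model}, it suffices to bound the error of this refined policy with exact kernels. Let $q$ be its output law. Listing each batch in increasing order turns each path into a reveal order.

\emph{Step 1: the index enters the list.} Follow the reveal order until one half has $m$ revealed coordinates. The target is symmetric in the halves, so we may assume that under $U$ this half is $A_2$ with probability at least $1/2$. By Lemma~\ref{lem:table}(i), the same event has probability at least $1/2-o(1)$ under $P^*$.

Let $g$ be the first node on the path with $|g_1|\ge n/4$. On the event above, $|g_2|\ge m$. Under $P^*$ and given $\omega$, each successive product $s_{\omega,j}X_j$ in the reveal order of $A_1$ has conditional mean at least $\kappa$, by \eqref{eq:mu}. Azuma's inequality and a union bound over the possible values of $|g_1|$ give $\langle s_\omega,g_1\rangle\ge\kappa|g_1|/2$, except with probability $ne^{-\kappa^2n/32}$. Hence
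\begin{equation}\label{eq:list}
P^*\bigl(\omega\in\mathcal L(g)\bigr)\ge\tfrac12-o(1).
\end{equation}

\emph{Step 2: many dependent blocks follow.} Call a block in $A_1$ a \emph{middle block} if its positions in the reveal order of $A_1$ all lie in $(\lceil n/4\rceil,\lfloor n/2\rfloor]$. This range has at least $n/4-2$ positions. Blocks that cross its ends occupy at most $4b-2\le n/8-2$ of them, and singletons occupy at most $2bT\le n/16$. Every path therefore has at least $n/(32b)$ middle blocks, each drawn at $g$ or below it.

Let $\mathcal G$ be the set of pairs $(\omega,h)$ with $P^*(\omega,h)>0$ such that $B(h)$ is a middle block, this block is dependent at $h_1$ for $\mu_\omega$, and $\omega\in\mathcal L(g)$ for the node $g$ on the path to $h$. Fixing $X_{A_2}=t_\omega$ induces a deterministic policy on $A_1$. Sign changes preserve total correlation and total variation, so Lemma~\ref{lem:blocks} applies to $\mu_\omega$. Together with \eqref{eq:list} it gives
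\begin{equation}\label{eq:count}
\sum_{(\omega,h)\in\mathcal G}P^*(\omega,h)\ge\Bigl(\frac1{64}-\frac1{100}-o(1)\Bigr)\frac nb.
\end{equation}

\emph{Step 3: passage to the actual law.} Apply Lemma~\ref{lem:table}(iii) to the trees that read the first $\lfloor n/2\rfloor$ coordinates of $A_1$ in the reveal order. Put
\[
\Delta(\omega,h)=\sum_y|P(\omega,h,X_{B(h)}=y)-P^*(\omega,h,X_{B(h)}=y)|.
\]
Each leaf lies below at most $n$ nodes that draw a middle block, so $\sum_{\mathcal G}\Delta\le2n\zeta$. The pairs with $\Delta(\omega,h)>P^*(\omega,h)/n$ therefore contribute at most $2n^2\zeta=o(1)$ to \eqref{eq:count}. For every other pair in $\mathcal G$, we have $P(\omega,h)\ge(1-1/n)P^*(\omega,h)$, and the two conditional laws of the block are within total variation $1/n$. Write $P^\omega=P(\cdot\mid\omega)$. Since $1/64-1/100>1/200$, the definition of a dependent block gives, for large $n$,
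\begin{equation}\label{eq:cost}
\sum_{(\omega,h)\in\mathcal G}P(\omega,h)\TC_{P^\omega}(X_{B(h)}\mid h)\ge\frac n{200b}\,\lambda^2\theta^2b^2=\frac{\lambda^2\beta^2b}{200}.
\end{equation}

\emph{Step 4: the remaining uncertainty costs a constant.} The possible nodes $g$ partition the cube, so the chain rule gives
\[
\KL(p\|q)\ge\sum_gp(g)\KL\bigl(p(\cdot\mid g)\|q(\cdot\mid g)\bigr).
\]
By \eqref{eq:target}, $p(\cdot\mid g)$ is a mixture of the laws $P^\omega(\cdot\mid g)$ for $\omega\in\mathcal L(g)$, with weights $(1-\delta)P(\omega,g)/(2p(g))$, and of one residual law. Apply \eqref{eq:latent} to these at most $L_0+1$ components and drop the nonnegative residual term. Then apply \eqref{eq:tree} to each $P^\omega(\cdot\mid g)$ in the subtree rooted at $g$, keeping only the terms in $\mathcal G$. By \eqref{eq:cost},
\[
\KL(p\|q)\ge\frac{1-\delta}2\cdot\frac{\lambda^2\beta^2b}{200}-\log(L_0+1).
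\]
Since $\beta^2b\ge\beta_0^2\eta d/(128T)$, this proves \eqref{eq:bit-lower}.
\end{proof}

\section{The optimal gap at every fixed depth}\label{sec:fixed}
Let $R(t)$ be the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $t$, and put $\gamma_T=1/R(T-1)$. One has $R(1)=e$ and $R(2)=e^2-e$. Wald's identity gives $2t\le R(t)\le2t+2$, and hence $1/(2T)\le\gamma_T\le1/(2T-2)$ for $T\ge2$.

\begin{theorem}[Optimal gap]\label{thm:fixed}
Fix $T\ge2$ and $0<\epsilon<1$.
\begin{enumerate}
\item Every law $p$ on $d$ bits satisfies $E_\ad(p,T)\le\gamma_Td\log2$.
\item There are $c>0$ and an integer $d_0$ such that, for every sufficiently large multiple $d$ of $d_0$, some full-support law $p$ on $d$ bits and some mixture of $O(1/\epsilon)$ fixed two-round schedules satisfy
\[
E_\ad(p,T)\ge(\gamma_T-\epsilon)d\log2,\qquad \KL(p\|q_\mix)\le e^{-cd}.
\]
\item For $T=3$, part~2 holds with four equally likely schedules if $\gamma_3$ is replaced by $1/8$.
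\end{enumerate}
\end{theorem}

Both directions reduce to a game on the unit interval. A \emph{grid} is a sequence $0\le g_1\le\dots\le g_T=1$. For $\xi\in[0,1]$, let $\lceil\xi\rceil_g$ be the smallest grid point that is at least $\xi$.

\begin{lemma}[The inspection game of \citealp{diamond}]\label{lem:game}
There is a random grid $g$ with $\E[\lceil\xi\rceil_g-\xi]\le\gamma_T$ for every fixed $\xi\in[0,1]$. There is a random $\xi\in[0,1]$ with $\E[\lceil\xi\rceil_g-\xi]\ge\gamma_T$ for every fixed grid $g$.
\end{lemma}
For completeness, Appendix~\ref{app:game} gives a proof.

\subsection{No target is harder}
For a uniformly random ordering $\pi$ of $[d]$, let
\[
e_j=\E_\pi H(X_{\pi(j)}\mid X_{\pi(1)},\dots,X_{\pi(j-1)})/\log2.
\]
These numbers are nonincreasing and lie in $[0,1]$. So there is a random $\xi\in[0,1]$ such that $d\xi$ is an integer and $\Pr(d\xi\ge j)=e_j$. By Lemma~\ref{lem:game} and averaging, some fixed grid has $\E[\lceil\xi\rceil_g-\xi]\le\gamma_T$. Put $n_0=0$ and $n_t=\lfloor dg_t\rfloor$, and let batch $t$ consist of positions $n_{t-1}+1,\dots,n_t$ of $\pi$, omitting empty batches. As in \citet{chen}, the entropy form of \eqref{eq:tree} shows that the error of this schedule, averaged over $\pi$ and divided by $\log2$, is
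\[
\sum_t(n_t-n_{t-1})\Pr(d\xi>n_{t-1})-\sum_je_j\le d\,\E[\lceil\xi\rceil_g-\xi]\le\gamma_Td.
\]
Some fixed $\pi$ does at least as well as the average. This proves part~1.

\subsection{Checksums hide where the randomness ends}
\paragraph{The construction.}
Let $\xi$ be any random variable in $[0,1]$. Put $L=\lceil8/\epsilon\rceil$ and $k=L+2$. Let $\nu$ be the law of the label $\Lambda=\lfloor L\xi\rfloor+2\in\{2,\dots,k\}$. For a large integer $\ell$, set
\[
n=4k\ell,\qquad d=k(n+\ell),\qquad\zeta=2^{-\ell}.
\]
Split the coordinates into data sets $V_1,\dots,V_k$ of size $n$ and checksum sets $F_1,\dots,F_k$ of size $\ell$. Write $D_w$ for the restriction of $X$ to $V_1\cup\dots\cup V_w$. For each $w$ take two tables with input $D_w$. The table $\phi_w$ outputs values on $F_w$, and $\psi_w$ outputs values on all $V_{w'}\cup F_{w'}$ with $w'>w$.

Under $P_z$, the coordinates in $A_z=V_1\cup\dots\cup V_z\cup F_z$ are uniform. The earlier checksums are $X_{F_w}=\phi_w(D_w)$ for $w<z$, and all later coordinates are given by $\psi_z(D_z)$. The target is $p=(1-\delta)\sum_z\nu_zP_z+\delta U$. We compare each component with the law $Q$ under which all data are uniform and $X_{F_w}=\phi_w(D_w)$ for every $w$.

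\begin{lemma}[The label stays hidden]\label{lem:hide}
For large $\ell$, the tables can be chosen so that condition (c) of Lemma~\ref{lem:mix} holds and
\[
P_z(h)\ge\bigl(1-(k+1)\zeta\bigr)Q(h)\qquad\text{whenever }|h|\le(z-1)n.
\]
\end{lemma}
\begin{proof}
Draw all table entries independently and uniformly. For a partial assignment $h$ with domain $S$, let $N_w$ count the values of $D_w$ that agree with $h$ and whose checksums $\phi_1,\dots,\phi_{w-1}$ also agree with $h$. Consider either table at level $w$, and suppose that $h$ fixes $r$ of its output coordinates. Given the earlier tables, the number of these $N_w$ inputs whose output agrees with $h$ is binomial with mean $N_w2^{-r}$. If this mean is at least $2^{3\ell}$, the count is within a factor $1\pm\zeta$ of it except with probability $2\exp(-2^\ell/3)$. There are at most $2k3^d$ cases and $d=O(\ell)$, so we can fix tables for which all these estimates hold. Assignments of a single coordinate give condition (c).

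Now let $|h|\le(z-1)n$ and $Q(h)>0$. Let $N_w'$ be the count for the table $\phi_w$. Then
\[
N_1=2^{|V_1\setminus S|},\qquad N_{w+1}=2^{|V_{w+1}\setminus S|}N_w',\qquad Q(h)=2^{-kn}N_k',
\]
so every $N_w'$ is at least one. Moreover $N_w'\ge2^{-4\ell}N_w$. This follows from the estimate if $N_w\ge2^{4\ell}$, and from $N_w'\ge1$ otherwise. The outputs of a table are disjoint from its inputs, so for either table at any level $w\ge z$,
\[
N_w2^{-r}\ge2^{wn-|h|-4(k-1)\ell}\ge2^{4\ell}.
\]
The estimates therefore apply at all these levels. Let $r_z$ be the number of coordinates of $S$ in $F_z\cup\bigcup_{w>z}(V_w\cup F_w)$. The estimates for $\phi_z,\dots,\phi_k$ and for $\psi_z$ give, respectively,
\[
Q(h)\le(1+\zeta)^kN_z2^{-zn-r_z},\qquad P_z(h)\ge(1-\zeta)N_z2^{-zn-r_z}.
\]
The claim follows because $(1-\zeta)(1+\zeta)^{-k}\ge1-(k+1)\zeta$.
\end{proof}

\begin{proof}[Proof of parts 2 and 3 of Theorem~\ref{thm:fixed}]
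We first check condition (b) of Lemma~\ref{lem:mix}. For $w>z$, the law $P_w$ satisfies the checksum on $F_z$, which confines $X_{A_z}$ to a set of uniform measure $2^{-\ell}$. For $w<z$, it has only $2^{wn+\ell}\le\zeta2^{|A_z|}$ atoms. Applying the lemma to the labels of positive weight gives $\KL(p\|q_\mix)\le6kd^22^{-\ell}$. This is exponentially small in $d=k(4k+1)\ell$.

Now fix a deterministic $T$-round sampler with output law $q$. Let $h^z$ be the first history on the path with at least $(z-1)n$ revealed coordinates. The cross-entropy is a sum of nonnegative terms,
\[
\E_{P_z}[-\log q(X)]=\sum_h\sum_{j\in B(h)}\sum_{y=\pm1}P_z(h,X_j=y)\bigl[-\log K_{j,h}(y)\bigr].
\]
Keep the nodes with $|h|<(z-1)n$ and apply Lemma~\ref{lem:hide} to each term. The same restricted sum under $Q$ equals $\E_Q[-\log q(h^z)]$. The possible histories $h^z$ partition the cube, so this is at least $\E_Q[-\log Q(h^z)]$. The data are uniform under $Q$, so $-\log Q(h^z)\ge(|h^z|-k\ell)\log2$. Subtracting $H(P_z)=(zn+\ell)\log2$ gives, for large $\ell$,
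\begin{equation}\label{eq:component}
\frac{\KL(P_z\|q)}{\log2}\ge\E_Q|h^z|-zn-(k+1)\ell-(k+1)\zeta d\ge\E_Q|h^z|-(z+1)n.
\end{equation}

Draw a path under $Q$, independently of $\xi$. Let $n_t$ be the number of coordinates revealed after round $t$, with $n_t=d$ after termination. Then $g_t=\min\{1,n_t/(Ln)\}$ is a grid that is independent of $\xi$. The number $|h^\Lambda|$ is one of the $n_t$ and is at least $(\Lambda-1)n\ge Ln\xi$. Hence $|h^\Lambda|\ge Ln\lceil\xi\rceil_g$. Let $v\le1$ be the infimum of $\E[\lceil\xi\rceil_g-\xi]$ over fixed grids. Average \eqref{eq:component} over the label, using $\Lambda\le L\xi+2$ and $Ln\le d\le(L+3)n$:
\[
\sum_z\nu_z\frac{\KL(P_z\|q)}{\log2}\ge Lnv-3n\ge vd-6n\ge\Bigl(v-\frac{3\epsilon}4\Bigr)d.
\]
By \eqref{eq:latent}, with $U$ as one more component, $\KL(p\|q)\ge(v-\epsilon)d\log2$ for large $d$.

For part~2, take $\xi$ from Lemma~\ref{lem:game}. For part~3, take $\xi$ uniform on $\{0,\frac14,\frac12,\frac34\}$, so that $\Lambda$ is uniform on four values. Lowering $g_1$ and $g_2$ to the nearest of these four points does not increase the loss. At least two of the points are then rounded up by at least $1/4$, so $v\ge1/8$.
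\end{proof}

\section{Discussion}
In both constructions the randomized sampler chooses the hidden label, while a deterministic sampler has to discover it by committing coordinates. In Section~\ref{sec:fixed}, discovery means overshooting the end of the random data. In Section~\ref{sec:bit}, the committed coordinates turn a uniform half into a law that is hard to sample in any order.

The results have limits. The tables have exponential size, and the constants in Theorem~\ref{thm:bit} are far from practical. We prove lower bounds for forward divergence only, and we make no claim about learned kernels. We leave open whether a binary target can separate two randomized rounds from $\Omega(d)$ deterministic rounds at fixed tolerance, which would close the remaining factor $\sqrt{\log d}$. We also do not know the best fixed-depth constant for exactly two schedules.

\section*{AI Statement}
The results and text of this paper were produced by Claude (Anthropic). The proofs have not been machine-checked.

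\begingroup\small\raggedright
\endgroup

\appendix
\section{Proof that noisy blocks are rare}\label{app:noise}
We use the following consequence of the logarithmic Sobolev inequality on the cube \citep[Theorem~5.3]{blm}. Let $F$ be a function of independent uniform signs. Suppose that at every point the squares of the changes of $F$ under single sign flips sum to at most $V$. Then $\Pr(F>\E F+t)\le e^{-t^2/V}$ for $t>0$.

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
The conditional law of $Z$ and the variables $W_i$, $i\in I$, are fixed by the hypothesis, and \eqref{eq:poincare} holds. Put $\widetilde Z=Z-\E_hZ$. Applying \eqref{eq:poincare} to linear functions and to squares of coordinates gives $\Cov_h(Z)\preceq2\Id$ and $\E_h\widetilde Z_l^4\le20$.

Expand $\sin W_j=\sin(\langle u_j,\E_hZ\rangle+\langle u_j,\widetilde Z\rangle)$ by the addition formula. This gives $N_{ij}\le\sum_{\psi\in\{0,\sin,\cos\}}|f_i^\psi(u_j)|$, where
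\[
f_i^0(u)=u_i^\top\Sigma^{-1}u,\qquad
f_i^\psi(u)=\Cov_h\bigl(\sin W_i,\psi(\langle u,\widetilde Z\rangle)\bigr)\quad(\psi=\sin,\cos).
\]
If the block is noisy, then for one of the three choices of $\psi$ and some signs $\epsilon_{ij}$,
\[
F=\sum_{j\in I'}F_j(u_j)>\frac{\theta b^2}{192},\qquad\text{where }F_j=\sum_{i\in I}\epsilon_{ij}f_i^\psi.
\]
Fix $\psi$ and the signs. We bound the flips and the mean of each $F_j$.

Suppose first that $\psi$ is $\sin$ or $\cos$. Let $\varphi_j$ be $\sum_{i\in I}\epsilon_{ij}\sin W_i$ minus its conditional mean, so that $F_j(u)=\E_h[\varphi_j\,\psi(\langle u,\widetilde Z\rangle)]$. As a function of $Z$, it has gradient $\sum_i\epsilon_{ij}\cos(W_i)u_i$. The norm hypothesis bounds the length of this vector by $3\beta\sqrt b$. Hence $\E_h\varphi_j^2\le18\beta^2b$. By Taylor's formula, flipping coordinate $l$ of $u$ changes $F_j$ by at most
\[
2\theta\bigl|\E_h[\varphi_j\,\psi'(\langle u,\widetilde Z\rangle)\widetilde Z_l]\bigr|+2\theta^2\E_h[|\varphi_j|\widetilde Z_l^2].
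\]
The covariance bound gives $\sum_l(\E_h[G\widetilde Z_l])^2\le2\E_hG^2$ for every square-integrable $G$. Use this on the first term and Cauchy--Schwarz on the second. The squared changes then sum to at most
\[
(16\theta^2+160n\theta^4)\,\E_h\varphi_j^2\le400\theta^2\beta^2b.
\]
For $\psi=\sin$, the function $F_j$ is odd and has mean zero over $u$. For $\psi=\cos$, its mean is $\Cov_h(\varphi_j,\prod_l\cos(\theta\widetilde Z_l))$. The squared gradient of the product is at most $\theta^4\|\widetilde Z\|^2$, so its variance is at most $4n\theta^4=4\beta^2\theta^2$. The mean of $F_j$ is therefore at most $9\beta^2\theta\sqrt b$.

For $\psi=0$, the function $F_j$ is linear with mean zero. Its squared changes sum to $4\theta^2\|\Sigma^{-1}\sum_i\epsilon_{ij}u_i\|^2$, which is also at most $400\theta^2\beta^2b$.

In all cases we may take $V=400\theta^2\beta^2b^2$, and $\E F\le9\beta^2\theta b^2\le\theta b^2/400$. With $t=\theta b^2/400$, the concentration inequality gives $\Pr(F>\theta b^2/192)\le\exp(-2c_0b^2/\beta^2)$. There are $3\cdot2^{b^2}$ choices of $\psi$ and the signs. For small $\beta_0$ this number is at most $\exp(c_0b^2/\beta^2)$, and a union bound finishes the proof.
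\end{proof}

\section{The value of the inspection game}\label{app:game}
\begin{proof}[Proof of Lemma~\ref{lem:game}]
Write $N=T-1$ and $\gamma=\gamma_T$, and set $R(t)=0$ for $t<0$. Conditioning on the first summand gives $R(t)=1+\int_{t-1}^tR(u)\,du$ for $t\ge0$. Thus $R$ jumps to one at zero and is continuous and strictly increasing afterwards, with $R'(t)=R(t)-R(t-1)$ at positive noninteger $t$.

For $\vartheta$ uniform in $[0,1)$, define the grid $g^\vartheta_t=1-\gamma R(N-t+\vartheta)$. Let $\xi=1-\gamma R(y)$ with $0\le y\le N$. The largest of the numbers $N-t+\vartheta$ that is at most $y$ is uniform on $(y-1,y]$. The expected loss is therefore
\[
\gamma\Bigl(R(y)-\int_{y-1}^yR(u)\,du\Bigr)=\gamma.
\]
This covers $\xi\in[0,1-\gamma]$. For larger $\xi$ the loss is at most $1-\xi<\gamma$, which proves the first claim.

For the second, let $Y\in[0,N]$ satisfy $\Pr(Y\ge y)=\gamma R(N-y)$ for $0\le y\le N$, and put $\xi=1-\gamma R(Y)$. Since $\xi\le1-\gamma$, lowering any of $g_1,\dots,g_N$ that exceeds $1-\gamma$ to that value does not increase the loss. We may therefore write $g_t=1-\gamma R(y_t)$ with $N\ge y_1\ge\dots\ge y_N\ge0>y_T$. Then
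\[
\E[1-\lceil\xi\rceil_g]=\sum_{t=1}^N(g_{t+1}-g_t)\Pr(\xi\le g_t)=\gamma^2\sum_{t=1}^N\int_{(y_{t+1},y_t]}R(N-y_t)\,dR(u).
\]
Add and subtract $R(N-1-u)$ in each integral. The difference $R(N-y_t)-R(N-1-u)$ is nonnegative for $u>y_t-1$ and nonpositive otherwise. Hence
\[
\E[1-\lceil\xi\rceil_g]\le\gamma^2\int_{[0,N-1]}R(N-1-u)\,dR(u)+\gamma^2\sum_{t=1}^N\Gamma(y_t),
\]
where
\[
\Gamma(y)=\int_{(y-1,y]}[R(N-y)-R(N-1-u)]\,dR(u).
\]
Equality holds for every grid $g^\vartheta$.

The function $\Gamma$ is continuous on $[0,N]$, because the atom of $dR$ at zero leaves the range of integration at $y=1$, where its integrand vanishes. At noninteger $y$,
\[
\Gamma'(y)=R'(y)[R(N-y)-R(N-1-y)]-R'(N-y)[R(y)-R(y-1)]=0.
\]
So $\Gamma$ is constant, and every $g^\vartheta$ is an optimal grid for $\xi$. The average loss of these grids is $\gamma$ by the first part. Every grid therefore has expected loss at least $\gamma$.
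\end{proof}

\end{document}
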